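# More Workers, Exponentially Slower: The Sharp Cost of Unknown $L_1$ in Ringmaster LMO

Claude

*Autonomous unpublished manuscript*

## Abstract

Ringmaster LMO is an asynchronous momentum method that includes Muon, Signum and normalized SGD as special cases. With stepsizes $\eta(k+1)^{-3/4}$ it converges under $(L_0,L_1)$-smoothness without knowing any problem parameter, but its guarantee carries a factor $\exp(O(\lambda^2))$, where $\lambda=L_1\eta$. The synchronous guarantee carries the same factor, which suggests that asynchrony is free. We show that it is not. With $n$ equally fast workers, the worst-case factor is
$$\exp\big(\Theta(\lambda^{4/3}\min\{n,\lambda^2\}^{1/3})\big)$$
in every norm and every dimension $d\ge3$. The upper bound holds for arbitrary worker speeds. Thus adding workers can increase the wall-clock time exponentially. For $n=1$ the result closes the gap between the known bounds $\exp(\Omega(\lambda))$ and $\exp(O(\lambda^2))$, neither of which is tight. We also determine the effect of the delay threshold. For each $p\in[2,4]$, a suitable threshold gives $\widetilde O(\varepsilon^{-p})$ parallel rounds with a factor $\exp(O(\lambda^q))$, where $1/p+1/q=1$. No schedule in a broad class achieves a smaller exponent $q$.

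## 1 Introduction

Muon (Jordan et al., 2024), Signum and normalized SGD with momentum (NSGD-M; Cutkosky and Mehta, 2020) take steps of prescribed length, in a direction given by a linear minimization oracle (LMO) (Pethick et al., 2025). This makes them robust to misspecified parameters. Hübler et al. (2024) proved that NSGD-M, with a fixed schedule, needs $\widetilde O(\varepsilon^{-4})$ iterations on every $(L_0,L_1)$-smooth problem. For stepsize scale $\eta$ and $\lambda=L_1\eta$, their bound contains the factor $\exp(O(\lambda^2))$.

Sadiev et al. (2026) extended this guarantee to arbitrary norms and asynchronous workers. Their method, Ringmaster LMO, accepts a gradient only if its delay is below a threshold $R_k$. They set $R_k=\sqrt k$, the length of the momentum window. Delay and momentum then contribute errors of the same order to the analysis, and the factor remains $\exp(O(\lambda^2))$. They regard it as unavoidable in view of the lower bound of Hübler et al. However, that lower bound is synchronous and gives only $\exp(\Omega(\lambda))$.

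This raises the question studied here:

> *Is the factor $\exp(\lambda^2)$ the price of not knowing $L_1$, or is it the price of asynchrony?*

We give a sharp answer. Without delays the factor is $\exp(\Theta(\lambda^{4/3}))$, and the rest is caused by the workers. The reason is that momentum only exchanges energy with the objective, whereas delay creates energy.

**Table 1.** The exponential factor for stepsizes $\eta(k+1)^{-3/4}$. Lower bounds with several workers are for equal speeds, and $q=(4-4\gamma)/(3-4\gamma)$.

| Result | Norm | Workers, threshold | Upper bound | Lower bound |
|---|---|---|---|---|
| Hübler et al. (2024) | Euclidean | $1$ | $e^{O(\lambda^2)}$ | $e^{\Omega(\lambda)}$ |
| Sadiev et al. (2026) | Any | $n$, $\sqrt k$ | $e^{O(\lambda^2)}$ | none |
| **[new]** | Any | $1$ | $e^{O(\lambda^{4/3})}$ | matching |
| **[new]** | Any | $n$, $\sqrt k$ | $e^{O(\min\{n^{1/3}\lambda^{4/3},\lambda^2\})}$ | matching |
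| **[new]** | Any | $n$, $k^\gamma$ | $e^{O(\min\{n^{1/3}\lambda^{4/3},\lambda^q\})}$ | matching |

### 1.1 Contributions

- **An upper bound that separates delay from momentum.** Lemma 4.1 bounds the growth of the objective in terms of stepsizes and delays, with no dependence on the momentum parameters. This gives the smaller exponents of Theorem 4.2.
- **A matching lower bound in every norm.** Proposition 4.3 constructs a function of three variables on which the method climbs exponentially, even with exact gradients. Theorem 4.4 and Corollary 4.5 show that our exponents are sharp for every number of equally fast workers.
- **A trade-off between parallelism and robustness.** Theorem 4.6 shows that a schedule needing $O(\varepsilon^{-p})$ rounds must pay $\exp(\Omega(L_1^{q}))$, where $q$ is the Hölder conjugate of $p$.

### 1.2 Related work

**Untuned methods and generalized smoothness.** The $(L_0,L_1)$ condition is due to J. Zhang et al. (2020). Liang and Luo (2026) determined the optimal oracle complexity when the parameters are known. Yang et al. (2023) proved that untuned SGD suffers an exponential factor already on smooth problems. Grid search (Zhao et al., 2026) is another route to parameter-free guarantees on smooth problems. We study a single run with a predetermined schedule.

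**Asynchronous optimization.** Tyurin and Richtárik (2023) found the optimal time complexity for heterogeneous workers, and Maranjyan et al. (2025) attained it with a delay threshold. Normalized, non-Euclidean and clipped variants are analyzed by Wu and Luo (2026), Sokolov et al. (2026) and Erickson and Johansson (2026). We know of no earlier result on how the cost of an unknown $L_1$ depends on the number of workers.

**Closest results and techniques.** The closest lower bound is Lemma 7 in the arXiv version of Hübler et al. (2024). There, the first step crosses a steep rise and lands on a long, gentle slope. We reuse this profile, but make the method climb for the whole transient, against its own momentum.

Lyapunov functions that add a kinetic term to $f$ appear in Maddison et al. (2018), B. Zhang et al. (2020) and L. Chen et al. (2024). Khirirat et al. (2024) control normalized methods through a multiplicative recursion for the function gap. Our upper bound combines these two ideas for the transient, and then follows the two-phase argument of Hübler et al. and Sadiev et al.

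## 2 Preliminaries and setup

### 2.1 Optimization model and assumptions

We minimize a continuously differentiable $f:\mathbb R^d\to\mathbb R$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and let $\rho=\sup_{z\ne0}\|z\|_*/\|z\|_2$. Fix any measurable selection $\operatorname{lmo}(g)\in\arg\min_{\|u\|\le1}\langle g,u\rangle$. The assumptions are those of Sadiev et al. (2026).

**Assumption 2.1 (Initial gap).** $f(x_0)-f^*\le\Delta_0$, where $f^*=\inf f$.

**Assumption 2.2 (Noise).** Each stochastic gradient uses an independent sample, is unbiased, and has Euclidean variance at most $\sigma^2$.

**Assumption 2.3 ($(L_0,L_1)$-smoothness).** With $\mathcal L(x)=L_0+L_1\|\nabla f(x)\|_*$,
$$\|\nabla f(x)-\nabla f(y)\|_*\le\sup_{z\in[x,y]}\mathcal L(z)\,\|x-y\|\qquad\text{for all }x,y.$$

### 2.2 Distributed computation model

Worker $i\in[n]$ needs $\tau_i$ seconds per gradient, where $\tau_1\le\dots\le\tau_n$. Let $H_m=(\frac1m\sum_{i\le m}1/\tau_i)^{-1}$. Communication is instantaneous, and simultaneous arrivals are processed in order of worker index. The delays are therefore deterministic and independent of $f$.

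If all $\tau_i=\tau$, we speak of *equal workers*, and the arrivals at time $j\tau$ form *round* $j$. For equal workers we also allow $n=\infty$. By Lemma A.3, the first $J$ rounds produce the same iterates for every $n\ge J$.

## 3 The method and its schedules

In Ringmaster LMO, all workers start at $x_0$. Suppose the server holds $x_k$ and a gradient computed at $x_{k-\delta}$ arrives. If $\delta\ge R_k$, it is discarded. Otherwise the server calls it $g_k$, sets $\delta_k=\delta$, and updates
$$m_{k+1}=(1-\alpha_k)m_k+\alpha_kg_k,\qquad u_k=\operatorname{lmo}(m_{k+1}),\qquad x_{k+1}=x_k+\eta_ku_k .$$
In both cases the worker restarts at the server's newest iterate. We write $e_k=g_k-\nabla f(x_{k-\delta_k})$.

A schedule is **regular** if it satisfies the following.

- **(S1)** The stepsizes $\eta_k>0$ are non-increasing, and $\sum_k\eta_k=\infty$.
- **(S2)** $\alpha_0=1$, $\alpha_k\in(0,1]$ and $(1-\alpha_k)\alpha_{k-1}\le\alpha_k$.
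- **(S3)** $R_0=R_1=1$ and $0\le R_k^2-R_{k-1}^2\le1$.

Condition (S2) says that the momentum never gives an older gradient more weight than a newer one.

For $\gamma\in[0,1/2]$, the **power schedule** is the regular schedule
$$\eta_k=\eta(k+1)^{-3/4},\qquad\alpha_k=\max\{1,k\}^{-1/2},\qquad R_k=\max\{1,k\}^{\gamma}.$$
The case $\gamma=1/2$ is the schedule of Sadiev et al., with their numerical constant absorbed into $\eta$. Our proofs also cover $\alpha_k=(k+1)^{-1/2}$, the choice of Hübler et al.

The analysis depends on the **blind distance**
$$\ell_k=\sum_{t=k-\delta_k}^{k}\eta_t .$$
It bounds the distance from the point where $g_k$ was computed to the iterate that $g_k$ produces.

Let $K_\varepsilon$ be the first $k$ with $\mathbb E\|\nabla f(x_k)\|_*\le\varepsilon$, and let $T_\varepsilon$ be the time at which this iterate is formed.

## 4 Theoretical analysis

For the power schedule, put
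$$\lambda=L_1\eta,\qquad p=4(1-\gamma),\qquad q=\frac p{p-1},\qquad\Lambda=\min\{n^{1/3}\lambda^{4/3},\,\lambda^q\}.$$

### 4.1 Upper bound

**Lemma 4.1 (Growth of the objective; proof in Appendix B).** *Suppose Assumptions 2.1 and 2.3 hold with $L_1>0$, and the schedule satisfies (S1) and (S2). Let*
$$F=f-f^*+\frac{L_0}{L_1^2},\qquad\Gamma_K=\sum_{k<K}L_1\eta_k\min\{1,L_1\ell_k\}.$$
*For every sequence of delays and every realization of the noise,*
$$\max_{k\le K}F(x_k)\le e^{22\Gamma_K}\Big(F(x_0)+\sum_{k<K}\eta_k\|e_k\|_*\Big).$$

**Theorem 4.2 (Iteration and time complexity; proof in Appendix B).** *Suppose Assumptions 2.1–2.3 hold, and use the power schedule with $\lambda\ge1$. Let $\Psi_0=\Delta_0/\eta+L_0\eta+\rho\sigma$. There is a constant $C$, depending only on $\gamma$, such that for all worker speeds and all $K\ge1$,*
$$\min_{k<K}\mathbb E\|\nabla f(x_k)\|_*\le\frac{(e^{C\Lambda}+40\log K)\,\Psi_0}{K^{1/4}} .$$
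*Consequently, with $\Psi=e^{C\Lambda}\Psi_0$ and $\varepsilon\le\Psi$,*
$$K_\varepsilon=\widetilde O\Big(\frac{\Psi^4}{\varepsilon^4}\Big),\qquad T_\varepsilon=\widetilde O\Big(\min_{m\in[n]}H_m\Big(\frac{\Psi^p}{\varepsilon^p}+\frac{\Psi^4}{m\varepsilon^4}\Big)\Big),$$
*where $\widetilde O$ hides powers of $\log(2+\Psi_0/\varepsilon)$.*

**Discussion.** The condition $\lambda\ge1$ is harmless, since $L_1$ can be increased. Earlier analyses allow exponential growth at the full rate until the momentum lag $\eta_k/\alpha_k$ falls below $1/L_1$. This takes about $\lambda^4$ steps and gives the exponent $\lambda^2$. Lemma 4.1 replaces the momentum lag by the blind distance. Its average size falls below $1/L_1$ after about $(n\lambda)^{4/3}$ steps.

The earlier bounds do not multiply $\rho\sigma$ by the exponential factor, so they can be smaller when the noise is exponentially large. For fixed $\Delta_0,L_0,\rho\sigma$ and $\eta$, our exponent has smaller order whenever $n=o(\lambda^2)$ or $\gamma<1/2$.

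### 4.2 Lower bound

In the rest of this section, $d\ge3$ and $\Delta_0,L_0>0$. The norm and the LMO selection are arbitrary. The next result is a converse to Lemma 4.1: exponential growth can continue for as long as the blind distance is large.

**Proposition 4.3 (Climbing; proof in Appendix C).** *There are absolute constants $C_0\ge1$ and $c_0\in(0,1]$ with the following property. Consider a regular schedule, any number of equal workers, and $K_0\ge1$ such that $L_1\ell_k\ge C_0$ for all $k<K_0$. Put*
$$U=L_1\sum_{k<K_0}\eta_k,\qquad\theta=\min\{\Delta_0,L_0/L_1^2\}.$$
*For every $0<\varepsilon\le c_0\theta L_1$ there is an $f$ satisfying Assumptions 2.1 and 2.3 such that, with exact gradients,*
$$\|\nabla f(x_k)\|_*>\varepsilon\qquad\text{whenever}\qquad\sum_{i<k}\eta_i\le\frac{\theta e^{c_0U}}{\varepsilon}.$$

*Proof sketch.* The iterates zigzag in a coordinate $w$ and drift slowly in a coordinate $y$. Once the method commits to a direction in $w$, the slope in $w$ reverses. The method then moves uphill for a full blind distance before it receives a gradient that shows the reversal. The new gradients are exponentially larger than the old ones, so they turn the momentum quickly, and the process repeats. Meanwhile the drift carries the iterates onto a high, gentle slope. A third coordinate keeps the gradient large wherever the curvature is large. ∎

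**Theorem 4.4 (Matching lower bound; proof in Appendix D).** *There are absolute constants $c,C'>0$ with the following property. Use the power schedule with $n$ equal workers and $\lambda\ge C'$. Let $\psi=\min\{\Delta_0/\eta,L_0\eta\}$, $\Psi_-=e^{c\Lambda}\psi$ and $0<\varepsilon\le c\psi/\lambda$. There is an $f$ satisfying Assumptions 2.1 and 2.3 for which, with exact gradients,*
$$K_\varepsilon\ge\frac{\Psi_-^4}{\varepsilon^4},\qquad T_\varepsilon\ge\frac\tau8\Big(\frac{\Psi_-^p}{\varepsilon^p}+\frac{\Psi_-^4}{n\varepsilon^4}\Big).$$

Theorems 4.2 and 4.4 with $\gamma=1/2$ answer our question.

**Corollary 4.5 (Dependence on the number of workers).** *Let $\Delta_0=L_0=\eta=1$, $\rho\sigma\le1$, $L_1\ge C'$ and $\varepsilon=c/L_1$. The worst-case time of parameter-agnostic Ringmaster LMO with $n$ equal workers is*
$$\tau\exp\big(\Theta(L_1^{4/3}\min\{n,L_1^2\}^{1/3})\big).$$

**Discussion.** The upper bound for one worker applies to the hard instance for $n$ workers. Hence, when $n\le L_1^2$ exceeds an absolute constant, $n$ workers are slower than one worker *on the same function* by a factor $\exp(\Omega(n^{1/3}L_1^{4/3}))$. The exponent $\lambda^2$ of Sadiev et al. is sharp for equal workers exactly when $n=\Omega(\lambda^2)$.

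### 4.3 Parallelism versus robustness

A smaller $\gamma$ reduces the exponent $q$ but increases the serial term $\varepsilon^{-p}$. Changing the stepsizes or the momentum does not remove this trade-off.

**Theorem 4.6 (Conjugate exponents; proof in Appendix D).** *Fix $n\le\infty$ equal workers and a regular schedule, and put $\bar R_k=\min\{n,R_k\}$. Assume that $\eta_k\bar R_k\le M\eta_j\bar R_j$ for some $M$ and all $j\le k$. Let $p>1$ and $1/p+1/q=1$.*

*Suppose that for every $L_1\ge0$ there is a finite $D(L_1)$ with the following property. For all $\varepsilon\in(0,1/2]$ and all $f$ satisfying Assumptions 2.1 and 2.3 with $\Delta_0=L_0=1$, the method with exact gradients reaches an $\varepsilon$-stationary point within $D(L_1)\varepsilon^{-p}$ rounds. Then*
$$\log D(L_1)=\Omega(L_1^{q})\qquad\text{as }L_1\to\infty .$$

**Discussion.** The condition involving $M$ holds for every regular schedule when $n=1$, and for every power schedule. If logarithmic factors in $\varepsilon$ are allowed, applying the theorem with slightly larger $p$ gives the exponent $q-o(1)$.

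By Theorem 4.2, the power schedules therefore have the best exponent in this class for each $p\in[2,4]$, given enough workers. The endpoints are synchronous NSGD-M, with $(p,q)=(4,4/3)$, and Ringmaster LMO, with $(p,q)=(2,2)$.

On a fixed cluster, every $\gamma>0$ gives the leading term $H_n\Psi^4/(n\varepsilon^4)$ as $\varepsilon\to0$. A slowly growing threshold thus keeps the full asymptotic throughput while bringing $q$ arbitrarily close to $4/3$.

## 5 Conclusion

We determined the exponential cost of an unknown $L_1$ for Ringmaster LMO and for its synchronous counterpart. The cost is governed by the distance travelled before a gradient takes effect, so it grows with the number of workers.

The results have three limitations. The bounds match only up to constants in the exponent, which we have not optimized. The lower bounds use equal workers, so the upper bound may be loose for a particular heterogeneous cluster. Finally, they do not cover restarts or data-dependent stepsizes. For example, line search avoids the exponential factor when gradients are exact (Hübler et al., 2024).

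## Appendix A. Auxiliary lemmas

**Lemma A.1** (Z. Chen et al., 2023; Gorbunov et al., 2025; for general norms, Sadiev et al., 2026, Lemma A.2). *Under Assumptions 2.1 and 2.3, with $r=\|x-y\|$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\mathcal L(x)e^{L_1r}r^2,\tag{1}$$
$$\|\nabla f(y)-\nabla f(x)\|_*\le\mathcal L(x)e^{L_1r}r,\tag{2}$$
*and $\|\nabla f(x)\|_*^2\le4\mathcal L(x)(f(x)-f^*)$.*

By the last inequality, either $L_1\|\nabla f(x)\|_*\le L_0$ or $\|\nabla f(x)\|_*\le8L_1(f(x)-f^*)$. For $L_1>0$, this and Grönwall's inequality give
$$\mathcal L(x)\le8L_1^2F(x),\qquad\|\nabla f(x)\|_*\le8L_1F(x),\qquad F(y)\le e^{8L_1\|x-y\|}F(x).\tag{3}$$

**Lemma A.2.** *With the power schedule, the first $K$ updates take time $O(\min_mH_m(K^{1-\gamma}+K/m))$.*

*Proof.* We use the argument behind Lemma 4.1 of Maranjyan et al. (2025). Suppose all remaining thresholds are at least an integer $r$. In a window of length $t=H_m(2+r/m)$, worker $i$ starts and finishes at least $t/\tau_i-2$ gradients. The first $m$ workers thus supply at least $r$. If the window contained fewer than $r$ updates, all of these would be accepted, a contradiction.

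Apply this to the updates $2^i\le k<2^{i+1}$ with $r=\lfloor2^{i\gamma}\rfloor$. They take time $O(H_m(2^{i(1-\gamma)}+2^i/m))$. Sum over $i$, and add $\tau_1\le H_m$ for update $0$. ∎

**Lemma A.3 (Equal workers).** *Assume (S3) and consider $n$ equal workers. Let $n_j$ be the number of updates in round $j$. Then $n_1=1$ and $n_j\le n_{j+1}\le n_j+1$. The map $\pi(k)=k-\delta_k$ is non-decreasing and takes every nonnegative integer value once or twice. If update $k$ lies in round $j$, then*
$$1+\delta_k\ge\tfrac12\min\{n,R_{k+1}\},\qquad n_j\le4\min\{n,R_k\}.\tag{4}$$

*Proof.* Let $k_j=n_1+\dots+n_j$ and $k_0=0$. We show by induction that after round $j$:

- worker $i$ holds the iterate with index $k_{j-1}+\min\{i,n_j\}$;
- $n_j-1<R_{k_j}$ and $n_j\ge\min\{n,R_{k_j}\}$.

For $j=1$ this follows from $R_0=R_1=1$.

In round $j+1$, suppose all workers before $i$ were accepted. Then worker $i$ arrives at counter $k_j+i-1$ with delay $\max\{i,n_j\}-1$. Hence workers $1,\dots,n_j$ are accepted. All later workers hold the same point, so once one is rejected, the rest are too.

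If worker $n_j+2$ exists, then $R_{k_j}\le n_j$. Thus $R_{k_j+n_j+1}^2\le n_j^2+n_j+1<(n_j+1)^2$, and this worker is rejected. The last acceptance and the first rejection (if any) of the round give the two inequalities for $j+1$. This completes the induction.

In round $j+1$, the map $\pi$ takes the values $k_{j-1}+1,\dots,k_j$, possibly followed by $k_j$ again. For an update $k$ in round $j$ we have $n_j/2\le1+\delta_k<2R_k$ and $k+1\le k_j$. These give (4). ∎

## Appendix B. Proofs of Lemma 4.1 and Theorem 4.2

### B.1 Proof of Lemma 4.1

Define the energy and its running maximum by
$$E_0=F(x_0),\qquad E_k=F(x_k)+\frac{\eta_{k-1}}{\alpha_{k-1}}\|m_k\|_*,\qquad\bar E_k=\max_{t\le k}E_t .$$
Since $\|m_{k+1}\|_*=-\langle m_{k+1},u_k\rangle$,
$$\frac{\eta_k}{\alpha_k}\|m_{k+1}\|_*\le\frac{\eta_k(1-\alpha_k)}{\alpha_k}\|m_k\|_*-\eta_k\langle g_k,u_k\rangle .$$
The coefficient of $\|m_k\|_*$ is zero for $k=0$. For $k\ge1$ it is at most $\eta_{k-1}/\alpha_{k-1}$, by (S1) and (S2). Hence $E_{k+1}\le E_k+X_k+\eta_k\|e_k\|_*$, where
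$$X_k=f(x_{k+1})-f(x_k)-\eta_k\langle\nabla f(x_{k-\delta_k}),u_k\rangle .$$

Suppose $L_1\ell_k\le1$. The segment $[x_k,x_{k+1}]$ lies within distance $\ell_k$ of $x_{k-\delta_k}$. Integrating (2) along it and using (3) gives $X_k\le8eL_1^2\eta_k\ell_k\bar E_k$.

Suppose $L_1\ell_k>1$. Then (3) gives
$$X_k\le(e^{8L_1\eta_k}-1+8L_1\eta_k)\bar E_k\le(e^{16L_1\eta_k}-1)\bar E_k .$$

In both cases,
$$\bar E_{k+1}\le\exp\big(22L_1\eta_k\min\{1,L_1\ell_k\}\big)\bar E_k+\eta_k\|e_k\|_* .$$
Iterating and using $F(x_k)\le E_k$ proves the lemma. ∎

### B.2 Proof of Theorem 4.2

Put $K_1=\lceil(40\lambda)^4\rceil$. Since $\delta_k\le\sqrt k\le(k+1)/2$, we have $\eta_{k-\delta_k}\le2\eta_k$, and so $\ell_k\le2(1+\delta_k)\eta_k$.

**Bounding $\Gamma_{K_1}$.** For every integer $N\ge1$,
$$\Gamma_{K_1}\le4\lambda N^{1/4}+2\lambda^2\sum_{k\ge N}\frac{1+\delta_k}{(k+1)^{3/2}}.\tag{5}$$

The index intervals $[k-\delta_k,k]$ belonging to one worker are disjoint. Hence $\sum_{k<K}(1+\delta_k)\le nK$ for all $K$. Summing over dyadic blocks bounds the series in (5) by $7nN^{-1/2}$. The choice $N=\lceil(n\lambda)^{4/3}\rceil$ gives $\Gamma_{K_1}=O(n^{1/3}\lambda^{4/3})$.

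If $\gamma<1/2$, the bound $1+\delta_k\le2(k+1)^\gamma$ shows that the series is at most $2N^{\gamma-1/2}/(1/2-\gamma)$. The choice $N=\lceil\lambda^{4/(3-4\gamma)}\rceil$ gives $\Gamma_{K_1}=O(\lambda^q)$. If $\gamma=1/2$, then directly $\Gamma_{K_1}\le4\lambda K_1^{1/4}=O(\lambda^2)$.

Thus $\Gamma_{K_1}=O(\Lambda)$. By Lemma 4.1, (3) and $\Lambda\ge\lambda\ge1$, every $k\le K_1$ satisfies
$$\eta^2\,\mathbb E\mathcal L(x_k)\le8\lambda^2e^{22\Gamma_{K_1}}\big(\Delta_0+L_0\eta^2+4K_1^{1/4}\eta\rho\sigma\big)\le e^{O(\Lambda)}\eta\Psi_0 .\tag{6}$$

**Bounding the momentum error.** Let $r_k=\eta\max\{1,k\}^{-1/4}$. Write $m_{k+1}-\nabla f(x_k)=b_k+\nu_k$, where $b_0=0$, $\nu_0=e_0$ and
$$\nu_k=(1-\alpha_k)\nu_{k-1}+\alpha_ke_k,$$
$$b_k=(1-\alpha_k)\big(b_{k-1}+\nabla f(x_{k-1})-\nabla f(x_k)\big)+\alpha_k\big(\nabla f(x_{k-\delta_k})-\nabla f(x_k)\big).$$

The delays are deterministic, so the $e_k$ are martingale differences. Induction with (S2) gives $\mathbb E\|\nu_k\|_2^2\le\alpha_k\sigma^2$. Hence $\mathbb E\|\nu_k\|_*\le\rho\sigma r_k/\eta$.

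For $k\ge1$, we have $\|x_k-x_{k-1}\|\le2\eta_k$ and $\|x_k-x_{k-\delta_k}\|\le2\sqrt k\,\eta_k$. Both are at most $2r_k$, and $\alpha_k\sqrt k\le1$. By (2),
$$\|b_k\|_*\le(1-\alpha_k)\|b_{k-1}\|_*+4\eta_ke^{2L_1r_k}\mathcal L(x_k).$$
Multiply by $r_k$, and use $r_k\le r_{k-1}$ and $\alpha_kr_k\ge\eta_{k-1}/2$. Telescoping, with $r_{K-1}\ge\eta_{K-1}$ for the last term, gives
$$\sum_{k<K}\eta_k\|b_k\|_*\le8\sum_{k<K}\eta_kr_ke^{2L_1r_k}\mathcal L(x_k).$$

**Combining the terms.** Inequality (1) gives the usual LMO descent estimate
$$f(x_{k+1})\le f(x_k)-\eta_k\|\nabla f(x_k)\|_*+2\eta_k\|b_k+\nu_k\|_*+\tfrac12\mathcal L(x_k)e^{L_1\eta_k}\eta_k^2 .$$
Let $G_k=\mathbb E\|\nabla f(x_k)\|_*$. Since $\sum_{k<K}\eta_kr_k\le\eta^2(2+\log K)$,
$$\sum_{k<K}\eta_kG_k\le\Delta_0+2\rho\sigma\eta(2+\log K)+17\sum_{k<K}\eta_kr_ke^{2L_1r_k}\,\mathbb E\mathcal L(x_k).$$

By (6), the indices $k<K_1$ contribute at most $e^{O(\Lambda)}\eta\Psi_0$ to the last term. For $k\ge K_1$ we have $L_1r_k\le1/40$, so index $k$ contributes at most $20L_0\eta_kr_k+\frac12\eta_kG_k$. Therefore
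$$\tfrac12\sum_{k<K}\eta_kG_k\le\big(e^{O(\Lambda)}+20\log K\big)\eta\Psi_0 .$$
Dividing by $\sum_{k<K}\eta_k\ge\eta K^{1/4}$ gives the rate. Lemma A.2 gives the time bound. ∎

## Appendix C. Proof of Proposition 4.3

We first prescribe a trajectory together with the gradients along it. We then extend these data to a function on the whole space.

### C.1 Reduction to three dimensions

Write $|\cdot|$ for the Euclidean norm on $\mathbb R^3$. Apply John's theorem to a three-dimensional subspace of the dual space, then rescale and rotate. This gives a linear map $Q:\mathbb R^3\to\mathbb R^d$ with
$$|\xi|\le\|Q\xi\|_*\le2|\xi|,\qquad\|Q(0,1,0)\|_*=1 .$$

We will construct $\Phi(y,w,z)>0$ with $\Phi(0)=1$. Its gradient will have local Lipschitz constant at most $C_\Phi(1+|\nabla\Phi|)$, where $C_\Phi\ge1$ is absolute. Set
$$f(x)=\theta\,\Phi\big(\mu Q^\top(x-x_0)\big),\qquad\mu=\frac{L_1}{4C_\Phi}.$$
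Then $f(x_0)-f^*\le\theta\le\Delta_0$ and $\|\nabla f\|_*\ge\theta\mu|\nabla\Phi|$. The local Lipschitz constant of $\nabla f$ is at most
$$4\theta\mu^2C_\Phi(1+|\nabla\Phi|)\le L_0+L_1\|\nabla f\|_* .$$
Integrating along segments gives Assumption 2.3.

Put $s_k=\mu\eta_k$ and $t_k=\sum_{i<k}s_i$, and call the times $t_k$ *vertices*. In the coordinates $(y,w,z)$, the iterates lie on a polygonal path from the origin, with velocity $Q^\top u_k$ on $[t_k,t_{k+1}]$. Its speed is at most $2$, and $|\dot w|\le1$.

The momentum will have the form $m_{k+1}=\theta\mu Q(-A_k,B_k,0)$ with $A_k>0$. The definition of the LMO gives $A_k\dot y-B_k\dot w\ge\sqrt{A_k^2+B_k^2}$. Consequently,
$$\dot y\ge\frac{A_k}{A_k+2|B_k|},\qquad-B_k\dot w\ge|B_k|-2A_k .\tag{7}$$

Let $S_0\ge100$ be a sufficiently large absolute constant, and take $C_0=4C_\Phi S_0$. The hypothesis becomes
$$t_{k+1}-t_{\pi(k)}\ge S_0\quad\text{for }k<K_0.\tag{8}$$
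In particular, $S:=t_{K_0}=U/(4C_\Phi)\ge S_0$. Set
$$\kappa=2^{-11},\qquad v=\frac\kappa5,\qquad\beta=\frac{\kappa e^{-4}}4,\qquad Y=\frac{vS}2,\qquad\bar\varepsilon=\frac{2\varepsilon}{\theta\mu}.$$
For large $S_0$ we have $Y\ge2$, and for small $c_0$ we have $\bar\varepsilon\le\beta$.

### C.2 The rise and the gentle slope

Let $P(y)=0$ for $y\le0$, and
$$P'(y)=\begin{cases}\beta\big(e^{\min\{y,\,Y-1-y\}/124}-1\big),&0\le y\le Y-1,\\[2pt]-\bar\varepsilon\min\{1,\ y-Y+1,\ (Y+N-y)_+\},&y\ge Y-1,\end{cases}$$
where $N=P(Y-1)/\bar\varepsilon$. For large $S_0$, we have $P(Y-1)\ge4e^{c_1S}$ with an absolute $c_1>0$. In particular $N\ge1$. The negative part of $P'$ integrates to $-\bar\varepsilon N$, so $P\ge0$. Moreover,
$$|P'(y)|\le\beta e^{y/124}\ \ (y\ge0),\qquad P'(y)\le0\ \ (y\ge Y),\qquad|P''|\le1+|P'|\ \text{ a.e.}\tag{9}$$

### C.3 The prescribed gradients

**Phases.** Let $j_1=0$, and define recursively
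$$j_i'=\min\{k:\pi(k)>j_i\},\qquad j_{i+1}=\min\{k:t_{\pi(k)}\ge t_{j_i}+30\}.$$
Then $j_i<j_i'\le j_{i+1}$. Write $T_i=t_{j_i}$ and $T_i'=t_{j_i'}$. Let $i_*$ be the first index with $T_{i_*}>S/2$. For $i<i_*$,
$$T_i'-T_i\ge50,\qquad T_{i+1}-T_i'\le60 .\tag{10}$$

For the first inequality, note that $\pi(j_i'-1)=j_i$ by Lemma A.3. If $j_i'\le K_0$, apply (8). Otherwise $T_i'\ge S\ge T_i+50$.

For the second, every $k\in[j_i',j_{i+1})$ satisfies $T_i<t_{\pi(k)}<T_i+30$ and $s_k\le t_{\pi(k)}-t_{\pi(k)-1}$. Each value of $\pi$ occurs at most twice, so these $s_k$ sum to at most $60$.

**The slope in $w$.** We define a smooth function $\phi(y)\in[-1,1]$ as the path is built, starting with $\phi=1$ for $y\le0$. It is constant except on *ramps*. A ramp moves $\phi$ monotonically to a new value over a $y$-interval of length $v$, using one fixed smooth profile.

Let $\varsigma_i=(-1)^i$. For each $i<i_*$, start a ramp to $\varsigma_i$ at time $T_i$, and a ramp to $\varsigma_i/64$ at time $T_i'-1$. As long as $\dot y\ge v$, each ramp takes at most one unit of time. Along the path we then have:

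- $\phi=\varsigma_i$ on $\mathcal I_i:=[T_i+1,T_i'-1]$;
- $\varsigma_i\phi\ge1/64$ on $[T_i+1,T_{i+1}]$;
- $|\phi|=1/64$ on $[T_i',T_{i+1}]$.

**The gradients.** At time $t$ we prescribe $\nabla\Phi=(-a(t),b(t),0)$, where
$$V(t)=\int_0^t(-\kappa\dot y+\phi\dot w),\qquad a=\kappa e^V-P'(y),\qquad b=\phi e^V.\tag{11}$$
The momentum is then given by
$$(A_k,B_k)=\sum_{l\le k}\omega_l\,\big(a(t_{\pi(l)}),b(t_{\pi(l)})\big),\qquad\omega_l=\alpha_l\prod_{j=l+1}^k(1-\alpha_j).$$
The weights sum to one, and they are non-decreasing in $l$ by (S2). Since $\pi(k)\le k$, these formulas and the LMO determine the path one step at a time.

### C.4 The path climbs

We prove by induction that every step $k$ has the following properties.

- **(a)** $A_k>0$ and $\dot y\ge v$.
- **(b)** If $j_i\le k<j_i'$ for some $i<i_*$, then $-\varsigma_iB_k\ge8A_k$.

Assume both hold for all steps before $k$. All times below are at most $t_k$.

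**Growth of $V$.** On $\mathcal I_i$, property (b) and (7) give $\varsigma_i\dot w\ge3/4$. Hence $\dot V\ge1/2$ there.

The intervals $\mathcal I_i$ leave gaps in $[0,T_{i_*}]$, each of length at most $62$ by (10). On a gap, the total variation of $V$ is at most
$$2(1+2\kappa)+60(1/64+2\kappa)\le3 .$$
So $V(t)-t/62$ loses at most $4$ on any gap. It increases on each $\mathcal I_i$, and by more than $4$ across a complete one. It follows that
$$V(t')-V(t)\ge\frac{t'-t}{62}-4\qquad\text{for }0\le t\le t'\le T_{i_*}.\tag{12}$$

**Proof of (a).** For $t\le T_{i_*}$, (12) and $y\le2t$ give $V\ge y/124-4$. Then (9) gives $|P'|\le\frac\kappa4e^V$. For $t\ge T_{i_*}$ we have $y\ge vt\ge Y$, so $P'\le0$. Thus
$$a\ge\tfrac34\kappa e^V\ \text{ always},\qquad a\le2\kappa e^V\ \text{ for }t\le T_{i_*}.\tag{13}$$
Averaging gives $A_k>0$ and $A_k\ge\frac\kappa2|B_k|$. By (7), $\dot y\ge\kappa/(\kappa+4)\ge v$.

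**Proof of (b).** If $k<j_1'$, every gradient used so far is $(-\kappa,1,0)$, and (b) holds.

Now let $j_{i+1}\le k<j_{i+1}'$ with $i+1<i_*$. We must show that $\varsigma_iB_k-8A_k\ge0$. All gradients used so far come from times at most $T_{i+1}$. By (13),
$$\varsigma_iB_k-8A_k\ge\sum_{l\le k}\omega_l\,\zeta(t_{\pi(l)}),\qquad\zeta=\Big(\varsigma_i\phi-\frac1{128}\Big)e^V .$$

Call $l$ *old* if $t_{\pi(l)}<T_i+1$, and *new* otherwise. Old terms have $\zeta\ge-2e^V$, and new terms have $\zeta\ge0$. Old indices precede new ones, so their weights are no larger. It therefore suffices to prove
$$\sum_{l\text{ new}}\zeta(t_{\pi(l)})\ge2\sum_{l\text{ old}}e^{V(t_{\pi(l)})}.\tag{14}$$
Let $V_*=V(T_i+1)$, and let $s=s_j$, where $t_j<T_i+1\le t_{j+1}$.

The old vertices are at least $s$ apart, and each is used at most twice. By (12), the right side of (14) is at most
$$4e^{V_*+4}\sum_{r\ge0}e^{-rs/62}\le248e^4(1+1/s)e^{V_*}.$$

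For the left side, consider the vertices in $[T_i+29,\,t_{\pi(j_{i+1})}]$. All of them have been used by step $k$. The right endpoint is the first vertex at or after $T_i+30$, so it is at most $T_i'$. Steps from index $j$ on last at most $s$, so there are at least $\max\{1,1/s\}$ such vertices.

Such a vertex in $\mathcal I_i$ has $\zeta\ge\frac12e^{V_*+14}$. A vertex in $(T_i'-1,T_i']$ has $V\ge V_*+24-2$, so $\zeta\ge e^{V_*+22}/128\ge\frac12e^{V_*+14}$. Hence the left side of (14) is at least
$$\tfrac14e^{14}(1+1/s)e^{V_*}.$$
Since $e^{10}>992$, (14) follows. This completes the induction.

### C.5 Extension to the whole space

By (a) and (S1), the path is a Lipschitz graph $w=W(y)$, $z=Z(y)$ over $y\ge0$. Extend $W$ and $Z$ by zero to $y<0$. Regard $V$ as a function of $y$, namely $V(y)=\int_0^y(-\kappa+\phi W')$. By (13),
$$P'(y)\le\tfrac\kappa4e^{V(y)}\qquad\text{for all }y\in\mathbb R.\tag{15}$$

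Let $M_0\ge1$ be an absolute constant bounding $|W'|$, $|Z'|$, $|\phi'|$ and $|\phi''|$, and put $r=\kappa/(28M_0)$. Mollification gives smooth $M_0$-Lipschitz functions $\tilde W,\tilde Z$ within $r^2$ of $W,Z$. Their second derivatives are bounded by an absolute constant. Write
$$\bar w=w-\tilde W(y),\qquad\bar z=z-\tilde Z(y).$$

Fix a smooth odd function $\chi$ with $\chi(x)=x$ on $[-1,1]$, $0\le\chi'\le1$, $\chi'=0$ outside $[-2,2]$, and $|\chi''|\le2$. Let $\chi_r(x)=r\chi(x/r)$. Define
$$h=\big[V-\phi\,(W-\tilde W)\big](y)+\phi(y)\chi_{2r}(\bar w)+\bar z-\chi_r'(\bar w)\chi_{r^2}(\bar z),\qquad\Phi=e^h+P(y).$$
The bracket has derivative $-\kappa+\phi\tilde W'-\phi'(W-\tilde W)$, which is bounded and Lipschitz. Hence $\nabla h$ is bounded and Lipschitz, with absolute constants.

**Gradients on the path.** In the tube $\{|\bar w|\le2r,\ |\bar z|\le2r^2\}$,
$$h=V(y)+\phi(y)\big(w-W(y)\big)+\bar z-\chi_r'(\bar w)\chi_{r^2}(\bar z).$$
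On the path, $|\bar w|,|\bar z|\le r^2$, so the last two terms cancel together with their gradients. There $h=V$ and $\nabla h=(-\kappa,\phi,0)$. Thus $\Phi>0$, $\Phi(0)=1$, and $\nabla\Phi$ agrees with (11). The method run on $f$ therefore follows the constructed path.

**Smoothness.** Outside the tube, $\partial_z\Phi=e^h$. Inside it, $|w-W|\le3r$ and $|h-V|\le7r$, so $e^V\le2e^h$. The derivative of $h$ along $(1,0,\tilde Z'(y))$ is then
$$-\kappa+\phi'(w-W)+\chi_r''(\bar w)\,\tilde W'\,\chi_{r^2}(\bar z)\le-\kappa+7M_0r=-\tfrac34\kappa .$$
By (15), the derivative of $\Phi$ along the same vector is at most $-\frac\kappa4e^h$. Therefore
$$e^h\le\frac{8M_0}\kappa|\nabla\Phi|\qquad\text{everywhere}.$$
It follows that $|P'|\le|\nabla\Phi|+e^h|\nabla h|=O(|\nabla\Phi|)$. By (9), the local Lipschitz constant of $\nabla\Phi$ is at most
$$O(e^h)+1+|P'|\le C_\Phi(1+|\nabla\Phi|).$$
The constant $C_\Phi$ does not depend on the path, on $\mu$ or on $S_0$. The choices in Section C.1 are therefore not circular.

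### C.6 Final assembly

If $t_k\le T_{i_*}$, then (12) and (13) give $a(t_k)\ge\frac34\kappa e^{-4}\ge\bar\varepsilon$.

If $T_{i_*}\le t_k\le N/2$, then $Y\le y\le N\le Y+N-1$. Hence $P'(y)=-\bar\varepsilon$, and again $a(t_k)\ge\bar\varepsilon$.

So $\|\nabla f(x_k)\|_*\ge\theta\mu\bar\varepsilon=2\varepsilon$ whenever $\sum_{i<k}\eta_i\le N/(2\mu)$. Finally, for $c_0\le c_1/(4C_\Phi)$,
$$\frac N{2\mu}=\frac{\theta P(Y-1)}{4\varepsilon}\ge\frac{\theta e^{c_1S}}\varepsilon\ge\frac{\theta e^{c_0U}}\varepsilon .\qquad∎$$

## Appendix D. Proofs of Theorems 4.4 and 4.6

### D.1 Proof of Theorem 4.4

By (4),
$$L_1\ell_k\ge\tfrac\lambda2(k+1)^{-3/4}\min\{n,(k+1)^\gamma\}.$$
For $\lambda\ge2C_0$, Proposition 4.3 therefore applies with
$$K_0=\Big\lfloor\min\Big\{\Big(\frac{n\lambda}{2C_0}\Big)^{4/3},\Big(\frac\lambda{2C_0}\Big)^{4/(3-4\gamma)}\Big\}\Big\rfloor\ge1 .$$
Since $q=1+1/(3-4\gamma)$, we have $U\ge\lambda K_0^{1/4}=\Omega(\Lambda)$. Also $\theta/\eta\ge\psi/\lambda^2$, so the condition $\varepsilon\le c_0\theta L_1$ holds when $c\le c_0$.

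Using $\sum_{i<k}\eta_i\le4\eta k^{1/4}$, we obtain
$$K_\varepsilon\ge\Big(\frac{\psi e^{c_0U}}{4\lambda^2\varepsilon}\Big)^4\ge\frac{\Psi_-^4}{\varepsilon^4},$$
provided $c$ is small and $C'$ is large.

By (4), the first $K$ updates occupy at least $K/(4\min\{n,K^\gamma\})\ge\frac18(K^{1-\gamma}+K/n)$ rounds. This gives the time bound. ∎

### D.2 Proof of Theorem 4.6

**The schedule must travel far.** Fix $\xi$ with $\|\xi\|_*=1$, and let $f(x)=\varphi(\langle\xi,x-x_0\rangle)$, where
$$\varphi'(t)=-\min\Big\{2\varepsilon,\ \Big(\frac1{4\varepsilon}+2\varepsilon-t\Big)_+\Big\}.$$
This function is $(1,0)$-smooth, and its initial gap is $\frac12+2\varepsilon^2\le1$. It has no $\varepsilon$-stationary point within distance $1/(4\varepsilon)$ of $x_0$.

Let $k_J$ be the number of updates in the first $J$ rounds. Taking $\varepsilon=(D(0)/J)^{1/p}$ shows that, for all large $J$,
$$\sum_{k<k_J}\eta_k\ge\tfrac14\big(J/D(0)\big)^{1/p}.\tag{16}$$

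**Much of this distance is blind.** By (4), $\ell_k\ge\eta_k\bar R_k/2$. Let $K_0$ be the first $k<k_J$ with $L_1\eta_k\bar R_k<2C_0$, or $K_0=k_J$ if there is none. Then $L_1\ell_k\ge C_0$ for all $k<K_0$.

If $K_0\le k<k_J$ and update $k$ lies in round $j$, then (4) gives
$$L_1\eta_k\le\frac{2C_0M}{\bar R_k}\le\frac{8C_0M}{n_j}.$$
So these updates contribute at most $8C_0M$ per round to $L_1\sum\eta_k$. By (16),
$$U=L_1\sum_{k<K_0}\eta_k\ge\frac{L_1}4\Big(\frac J{D(0)}\Big)^{1/p}-8C_0MJ .$$
Take $J=\lfloor c_2L_1^q\rfloor$, with $c_2>0$ small in terms of $p$, $M$ and $D(0)$. Since $1+q/p=q$, this gives $U=\Omega(L_1^q)$. In particular, $K_0\ge1$ for large $L_1$.

**Applying the climb.** Use Proposition 4.3 with $\theta=L_1^{-2}$ and $\varepsilon=c_0/L_1$. The stepsizes must sum to more than $e^{c_0U}/(c_0L_1)$ before an $\varepsilon$-stationary point is reached.

By (4), each step in round $j$ has $\eta_k\le M\eta_0/\bar R_k\le4M\eta_0/n_j$. One round therefore contributes at most $4M\eta_0$ to this sum. Hence
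$$D(L_1)\ge\Big(\frac{c_0}{L_1}\Big)^p\frac{e^{c_0U}}{4c_0M\eta_0L_1}=\exp\big(\Omega(L_1^q)\big).\qquad∎$$
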